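\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}

\title{Tensor Domination and Completion for\\ Mixtures of the Independence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

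\begin{document}
\maketitle

\begin{abstract}
We prove that every real tensor $T$ whose flattenings all have rank at most $r$ satisfies $|T|\le C(r)\|T\|_1\,Q$ entrywise, where $Q$ is a mixture of $r$ product distributions. The constant depends neither on the order nor on the format of $T$. The number of components cannot be lowered, and the best constant for real tensors is $\exp(r^{\Theta(1)})$. For every pattern of specified entries, this gives inequalities that are necessary for a rank-$r$ completion in the probability simplex. For a class of patterns that includes the diagonal, we characterize completability to the $r$-th mixture model, and we show that rank and nonnegative rank give the same completable set up to the factor $C(r)$. In particular, for fixed $r$ and growing order $d$, the set of $d$-th roots of completable diagonals converges to the set of vectors that can be packed into $r$ unit bins.

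\noindent {\bf Key words:} tensor completion; mixture model; nonnegative rank; flattenings; bin packing.

\noindent {\bf AMS subject classifications:} 15A69; 15A83; 60E15; 62R01.
\end{abstract}

\section{Introduction}

Let $\Omega=\Omega_1\times\cdots\times\Omega_d$, where $|\Omega_l|=n_l$. A tensor of order $d$ is a function $T:\Omega\to\R$, and a partial tensor with pattern $S\subseteq\Omega$ is a function on $S$. Each set $A\subseteq[d]$ of modes defines a \emph{flattening} of $T$, the matrix with rows indexed by $\Omega_A=\prod_{l\in A}\Omega_l$ and columns indexed by $\Omega_{[d]\setminus A}$. Let $\cF_r$ be the set of tensors whose flattenings all have rank at most $r$. Let $\Delta$ be the simplex of probability distributions on $\Omega$, and let $\cM_r$ be the set of convex combinations of $r$ product distributions. Then
\begin{equation}\label{eq:chain}
\cM_r\ \subseteq\ \{\text{rank}\le r\}\cap\Delta\ \subseteq\ \{\text{border rank}\le r\}\cap\Delta\ \subseteq\ \cF_r\cap\Delta .
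\end{equation}
For $r=1$ all four sets equal the independence model. Kubjas and Rosen~\cite{KR} studied completion to this model and raised the question of higher rank and higher nonnegative rank. We consider two problems.

\begin{problem}\label{prob:complete}
Given $r$ and $S$, which inequalities must a partial tensor with pattern $S$ satisfy in order to have a completion in one of the sets in~(\ref{eq:chain})?
\end{problem}

\begin{problem}\label{prob:dominate}
By what factor can the entries of a tensor in $\cF_r\cap\Delta$ exceed those of a suitably chosen tensor in $\cM_r$?
\end{problem}

Write $\|T\|_1=\sum_x|T(x)|$. Let $C(r)\in[1,\infty]$ be the least constant such that, for every order, every format and every $T\in\cF_r$, some $Q\in\cM_r$ satisfies
\begin{equation}\label{eq:main}
|T(x)|\le C(r)\,\|T\|_1\,Q(x)\qquad\text{for all }x\in\Omega .
\end{equation}
Treating one mode at a time gives such an inequality with the factor $r^d$. Our main result removes the dependence on $d$.

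\begin{theorem}\label{thm:main}
There are absolute constants $c,\gamma>0$ such that $C(r)\le\exp(r^{\gamma})$ for all $r$, and $C(r)\ge\exp(c\,r^{1/3})$ for all large $r$.
\end{theorem}

The upper bound lets us transfer inequalities from rank one to rank $r$. This is how we approach Problem~\ref{prob:complete}.

\begin{example}\label{ex:intro}
Let $\Omega=[3]^d$ and specify the diagonal entries $t_1^d,t_2^d,t_3^d$ with $t_i\ge0$. By \cite[Theorem~4.1]{KR}, a rank-one completion in $\Delta$ exists exactly when $t_1+t_2+t_3\le1$, that is, when the $t_i$ fit into one unit bin. The numbers $(0.6,0.6,0.3)$ fit into two bins, and by Corollary~\ref{cor:diag} they have a completion in $\cM_2$ for every $d\ge3$. The numbers $(0.6,0.6,0.6)$ sum to less than two but do not fit into two bins. For large $d$ they have no completion even in $\cF_2\cap\Delta$.
\end{example}

The rank-one theory of~\cite{KR} was developed further in~\cite{KKKR} and extended to log-linear models in~\cite{CRY}. Kubjas and Mets\"alampi~\cite{KM} study matrix completion in low nonnegative rank, and show that in rank three it differs from nonnegative completion in low rank. For matrices, the diagonal problem in every rank and its connection with bin packing are due to Lavi~\cite{Lavi}. His packing theorem can be applied to each mode of a tensor, but the flattenings with $|A|=1$ do not suffice for our results (Example~\ref{ex:tucker}). The equations of $\cF_r$ for unbounded order were studied by Draisma and Kuttler~\cite{DK}, and the inequalities of $\cM_2$ were found in~\cite{ARSZ}. On the probabilistic side, Austin~\cite{Austin} shows that distributions of small dual total correlation are close to mixtures of products in transportation distance. Approximation on average does not control individual entries, which in Example~\ref{ex:intro} are exponentially small. Completion problems need a bound that holds at every entry.

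In statistical terms, $\cM_r$ is the latent class model with $r$ classes, and $\cF_r\cap\Delta$ consists of the distributions that satisfy its flattening equations. By~(\ref{eq:main}), every such distribution $T$ arises from a latent class distribution $Q$ by selection: draw $x$ from $Q$ and keep it with probability $T(x)/(C(r)Q(x))$. The fraction of samples kept is $1/C(r)$, however many variables and states there are.

\textbf{Outline.}
Section~\ref{sec:dom} proves the upper bound in Theorem~\ref{thm:main}. Section~\ref{sec:comp} applies it to completion. For the diagonal and for other separated patterns, Theorem~\ref{thm:sep} solves Problem~\ref{prob:complete} exactly for $\cM_r$, and up to the factor $C(r)$ for the other three sets. For arbitrary patterns, Theorem~\ref{thm:general} gives necessary inequalities, which are sufficient up to a constant when the specified entries are read as lower bounds. Section~\ref{sec:lower} shows that the hypotheses are needed and proves the lower bound in Theorem~\ref{thm:main}.

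\section{Domination: The Upper Bound}\label{sec:dom}

Tensors in $\cF_1$ have rank at most one, so $C(1)=1$. From now on in this section, $r\ge2$. We first treat products of commuting matrices and then reduce general tensors to them:

\smallskip
\centerline{Products near one distribution $\implies$ Commuting products $\implies$ Tensors.}
\smallskip

For a matrix $a$, let $\|a\|$ be its Euclidean operator norm. A \emph{product} with values in a commutative matrix algebra is a function $\nu(x)=\nu_1(x_1)\cdots\nu_d(x_d)$ whose factors take values in that algebra. We write $\|\nu\|_1=\sum_x\|\nu(x)\|$.

The first two subsections involve a parameter $K\ge1$. A quantity is \emph{moderate} if it is at most $(2K)^{r^{O(1)}}$, with an absolute implied constant. Sums and products of $r^{O(1)}$ moderate quantities are moderate, and a bound that is moderate in terms of a moderate parameter is moderate in terms of $K$. A function $f\ge0$ on $\Omega$ is \emph{$m$-dominated} if $f\le MQ$ with $Q\in\cM_m$ and $M$ moderate. We use the following consequence of the singular value decomposition for invertible $s\times s$ matrices:
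\begin{equation}\label{eq:inverse}
\|a^{-1}\|\le \|a\|^{s-1}/|\det a| .
\end{equation}

\subsection{Products Near One Distribution}

\begin{lemma}\label{lem:local}
Let $\mathcal A$ be a commutative real algebra of upper triangular complex matrices of size at most $r$, with $I\in\mathcal A$ and $\dim_\R\mathcal A=m\le r$. Let $\nu$ be a product with values in $\mathcal A$ such that $\|\nu\|_1\le K$ and $\sum_{y\in\Omega_l}\nu_l(y)=I$ for all $l$. Suppose that every diagonal entry of $\nu$, as a function on $\Omega$, is within $\ell_1$-distance $1/4$ of one product distribution $P=p_1\otimes\cdots\otimes p_d$. Then $x\mapsto\|\nu(x)\|$ is $m$-dominated.
\end{lemma}

\begin{proof}
Put $\delta_l(y)=\nu_l(y)-p_l(y)I$, so that $\sum_y\delta_l(y)=0$. Expectations are taken with respect to $P$.

\smallskip
\noindent{\bf Linear tests.}
Call a family $\theta$ of functions $\theta_l:\Omega_l\to[-1,1]$ \emph{admissible} if $\sum_l\E\theta_l^2\le1$. We claim that the matrices
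\[
\Sigma(\theta)=\sum_{l,y}\theta_l(y)\,\delta_l(y)
\]
have moderate norm, uniformly over admissible $\theta$. We use test functions modelled on Riesz products. Let
\[
\vartheta_l=\tfrac12(\theta_l-\E\theta_l),\qquad
g_l^\pm=\sqrt{1-\vartheta_l^2}\pm\mathrm i\,\vartheta_l,\qquad
a_l^\pm=\sum_y g_l^\pm(y)\nu_l(y).
\]
Fix one sign and omit it from the notation. For $B\subseteq[d]$ we have
\[
a_B:=\prod_{l\in B}a_l=\sum_x\Big(\prod_{l\in B}g_l(x_l)\Big)\nu(x).
\]
Since $|g_l|=1$, this gives $\|a_B\|\le K$, and every diagonal entry of $a_B$ is within $1/4$ of $\prod_{l\in B}\E g_l$. The last product lies in $[3/4,1]$, because $\E g_l\in[1-\E\vartheta_l^2,1]$ and $\sum_l\E\vartheta_l^2\le1/4$. Hence the eigenvalues of $a_B$ lie in the disc $|\zeta-1|\le1/2$.

By~(\ref{eq:inverse}), the resolvent of $a_B$ has moderate norm on the circle $|\zeta-1|=3/4$. Cauchy's formula then shows that the principal logarithm $\log a_B$ has moderate norm. So does $h(a_l)$, where $h(\zeta)=(\zeta-1)/\log\zeta$.

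Moreover, $\log a_B=\sum_{l\in B}\log a_l$. This follows by induction on $|B|$: the triangular matrix $\log a_{B\setminus\{l\}}+\log a_l$ has exponential $a_B$, and its eigenvalues have imaginary parts in $[-\pi/3,\pi/3]$, so it is the principal logarithm.

If all subset sums of a list of real numbers have modulus at most $M$, then the moduli of these numbers sum to at most $2M$. Applying this to the real and imaginary parts of each entry, we find that $\sum_l\|\log a_l\|$ is moderate. As $a_l-I=h(a_l)\log a_l$, the sum $\sum_l\|a_l-I\|$ is moderate too. The claim follows from $\sum_l(a_l^+-a_l^-)=\mathrm i\,\Sigma(\theta)$.

\smallskip
\noindent{\bf The size of $\delta$.}
Let $K_1\ge1$ be a moderate bound for $\|\Sigma(\theta)\|$. Each diagonal entry of $\nu$ is a scalar product function of $\ell_1$-norm at most $5/4$. The argument above, applied to this scalar function, bounds the diagonal entries of $\Sigma(\theta)$ by an absolute constant $c_0\ge1$. Now conjugate all matrices by $\operatorname{diag}(K_1,K_1^2,\ldots)$, so that the entry $(j,k)$ is multiplied by $K_1^{j-k}$. This changes $\|\nu(x)\|$ by a factor of at most $K_1^r$. We may therefore assume that \emph{all} entries of $\Sigma(\theta)$ have modulus at most $c_0$.

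Let $\psi(t,p)=\min(|t|,t^2/p)$, with $\psi(t,0)=|t|$. Let $f_l(y)$ be the real or the imaginary part of a fixed entry of $\delta_l(y)$, and put $\Psi=\sum_{l,y}\psi(f_l(y),p_l(y))$. The functions $\theta_l=\psi(f_l,p_l)/f_l$, taken to be zero where $f_l=0$, satisfy
\[
|\theta_l|\le1,\qquad \sum_l\E\theta_l^2\le\Psi,\qquad \sum_{l,y}\theta_l(y)f_l(y)=\Psi .
\]
If $\Psi>1$, then $\theta/\sqrt\Psi$ is admissible, so $\sqrt\Psi\le c_0$. Thus $\Psi\le c_0^2$ in any case. There are at most $2r^2$ choices of $f$, and $\|\delta_l(y)\|\le\sqrt2\,r\max_f|f_l(y)|$. Since $\psi(bt,p)\le b^2\psi(t,p)$ for $b\ge1$, we obtain
\begin{equation}\label{eq:orlicz}
\sum_l\Psi_l\le4c_0^2r^4,\qquad\text{where }\ \Psi_l=\sum_y\psi\big(\|\delta_l(y)\|,p_l(y)\big).
\end{equation}

\smallskip
\noindent{\bf The $m$ components.}
Equip $\mathcal A$ with the real Frobenius inner product, and let $b_1,\ldots,b_{m-1}$ be an orthonormal basis of the orthogonal complement of $I$. For $Y=\tau_0I+\sum_{j=1}^{m-1}\tau_jb_j$, set $\tau_m=-\sum_{j=1}^{m-1}\tau_j$ and
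\[
\lambda_k(Y)=\tau_0+2m\,\tau_k\qquad(1\le k\le m).
\]
These are linear functionals with $|\lambda_k(Y)|\le\Lambda\|Y\|$, where $\Lambda=3r^2$. Since $\tau_1,\ldots,\tau_m$ sum to zero, we have $\sum_{j=1}^m|\tau_j|\le2m\max_{k\ge1}\tau_k$, and therefore
\begin{equation}\label{eq:simplex}
\|e^Y\|\le\max_k e^{\lambda_k(Y)} .
\end{equation}

Call $y\in\Omega_l$ \emph{small} if $\|\delta_l(y)\|<p_l(y)/\Lambda$, and \emph{large} otherwise. Define
\[
\begin{array}{lll}
N_l(y)=\delta_l(y)/p_l(y), & q_l(y)=p_l(y)\big(1+\|N_l(y)\|^2\big) & \text{for small }y,\\[2pt]
N_l(y)=0, & q_l(y)=p_l(y)+\|\delta_l(y)\| & \text{for large }y.
\end{array}
\]
The power series of $e^{-N}(I+N)$ shows that $\|e^{-N}(I+N)\|\le1+\|N\|^2$ when $\|N\|\le1$. Hence $\|e^{-N_l(y)}\nu_l(y)\|\le q_l(y)$ for all $y$. By commutativity and~(\ref{eq:simplex}),
\begin{equation}\label{eq:terms}
\|\nu(x)\|\le\sum_{k=1}^m\ \prod_{l=1}^d q_l(x_l)\,e^{\lambda_k(N_l(x_l))}.
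\end{equation}
Each summand is a nonnegative tensor of rank one. To bound its mass, use $e^t\le1+t+t^2\le3$ for $|t|\le1$:
\[
\sum_y q_l(y)e^{\lambda_k(N_l(y))}\le
1+\sum_{y\text{ small}}\lambda_k(\delta_l(y))
+(\Lambda^2+3)\sum_{y\text{ small}}\frac{\|\delta_l(y)\|^2}{p_l(y)}
+\sum_{y\text{ large}}\|\delta_l(y)\| .
\]
Because $\sum_y\delta_l(y)=0$, the first sum on the right is at most $\Lambda\sum_{y\text{ large}}\|\delta_l(y)\|$. For large $y$ we have $\|\delta_l(y)\|\le\Lambda\,\psi(\|\delta_l(y)\|,p_l(y))$. The right side is thus at most $1+2\Lambda^2\Psi_l$. By~(\ref{eq:orlicz}), each summand of~(\ref{eq:terms}) has mass at most $\exp(8c_0^2\Lambda^2r^4)$, which is moderate.
\end{proof}

\subsection{Commuting Products}

In general the eigenvalues of a product need not be close to a single distribution. We separate them by idempotents, keeping track of real dimensions so that the total number of components stays at most $r$.

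\begin{proposition}\label{prop:comm}
Let $R$ be a commutative algebra of real matrices of size at most $r$, with $I\in R$ and $\dim R\le r$. Let $\mu$ be a product with values in $R$ such that $\|\mu\|_1\le K$ and $\sum_xz(x)\mu(x)=I$ for some $z:\Omega\to[-1,1]$. Then $x\mapsto\|\mu(x)\|$ is $r$-dominated.
\end{proposition}

\begin{proof}
The algebra $R_\C=R+\mathrm iR$ is a product of at most $r$ local algebras, one for each unital homomorphism $\chi:R_\C\to\C$. The eigenvalues of $a\in R_\C$ are the numbers $\chi(a)$. Each $U_\chi=\chi\circ\mu$ is a complex tensor of rank one, and $\|U_\chi\|_1\ge1$ because $\sum_xz(x)U_\chi(x)=1$.

\smallskip
\noindent{\bf Clusters.}
Let $\eta=10^{-3}$. Join $\chi$ and $\chi'$ if $\|U_\chi-U_{\chi'}\|_1\le\eta/r$, and call the connected components \emph{clusters}. Within a cluster all these distances are at most $\eta$. Let $e_J\in R_\C$ be the idempotent of the local factors belonging to a cluster $J$.

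For $\chi\in J$ and $\chi'\notin J$, choose $g:\Omega\to\C$ with $|g|\le1$ such that $a=\sum_xg(x)\mu(x)$ satisfies $|\chi(a)-\chi'(a)|\ge\eta/r$. Then
\[
b_{\chi\chi'}=\frac{a-\chi'(a)I}{\chi(a)-\chi'(a)}
\]
has norm at most $2Kr/\eta$, value one at $\chi$ and value zero at $\chi'$. The element
\[
b=I-\prod_{\chi\in J}\Big(I-\prod_{\chi'\notin J}b_{\chi\chi'}\Big)
\]
has value one on $J$ and zero off $J$. Checking on each local factor gives $e_J=I-(I-b^r)^r$. Hence $\|e_J\|$ is moderate.

Complex conjugation permutes the clusters, and $e_{\bar J}=\overline{e_J}$. In particular $\|e_{\bar J}\mu(x)\|=\|e_J\mu(x)\|$. Put $\mathcal A_J=e_JR$ if $J=\bar J$, and $\mathcal A_J=e_JR_\C$ otherwise. If $J$ runs over one representative of each set $\{J,\bar J\}$, the real dimensions of the $\mathcal A_J$ add up to $\dim R$. Since $\mu=\sum_Je_J\mu$, it suffices to show that $\|e_J\mu(x)\|$ is $(\dim_\R\mathcal A_J)$-dominated.

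Fix $J$, restrict all matrices to the image of $e_J$, and choose an orthonormal basis of this image in which $\mathcal A_J$ is upper triangular. We keep the name $\mu$ for the restricted product. Its diagonal entries are among the $U_\chi$ with $\chi\in J$. As $\|e_J\|$ is moderate, it is enough to dominate the norm of this restriction.

\smallskip
\noindent{\bf Phases.}
Let $U$ be one of the $U_\chi$ with $\chi\in J$. Write $U=MP\omega$, where $M\ge1$, $P$ is a product distribution, and $\omega=\bigotimes_l\omega_l$ with $|\omega_l|=1$. We construct $\sigma=\bigotimes_l\sigma_l$ with $|\sigma_l|=1$, and with real $\sigma_l$ when $J=\bar J$, such that
\begin{equation}\label{eq:phase}
|\E_P\,\sigma\omega|\ge1-\eta .
\end{equation}
If $J\ne\bar J$, take $\sigma_l=\bar\omega_l$. If $J=\bar J$, then $|\E\omega^2-1|\le\E|\omega-\bar\omega|=\|U-\bar U\|_1/M\le\eta$. So the numbers $\gamma_l=|\E\omega_l^2|$ have product at least $1-\eta$. Choose $\beta_l$ of modulus one with $\E(\beta_l\omega_l)^2=\gamma_l$, and let $\sigma_l=\pm1$ be the sign of $\operatorname{Re}\beta_l\omega_l$. Then
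\[
|\E\sigma_l\omega_l|\ge\E|\operatorname{Re}\beta_l\omega_l|\ge\E(\operatorname{Re}\beta_l\omega_l)^2=\tfrac12(1+\gamma_l)\ge\gamma_l ,
\]
which gives~(\ref{eq:phase}).

\smallskip
\noindent{\bf Normalization.}
Let $\alpha=\E\sigma\omega$. Then $\E|\sigma\omega-\alpha|\le\sqrt{1-|\alpha|^2}\le\sqrt{2\eta}$. For $\chi\in J$, the function $f_\chi=\sigma U_\chi/M$ therefore satisfies $\|f_\chi-\alpha P\|_1\le\eta+\sqrt{2\eta}<0.05$. Its sum $t_\chi$ is within $0.05$ of $\alpha$, so
\[
|t_\chi|>0.9\qquad\text{and}\qquad\|f_\chi/t_\chi-P\|_1<1/4 .
\]
Let $v_l=\sum_y\sigma_l(y)\mu_l(y)\in\mathcal A_J$ and $v=\prod_lv_l=\sum_x\sigma(x)\mu(x)$. We have $\|v\|\le K$, and the eigenvalues of $v$ are the numbers $Mt_\chi$. Thus every $v_l$ is invertible in $\mathcal A_J$, and $\|v^{-1}\|$ is moderate by~(\ref{eq:inverse}).

The factors $\nu_l=\sigma_lv_l^{-1}\mu_l$ each sum to $I$. Their product $\nu=\sigma v^{-1}\mu$ has moderate $\ell_1$-norm, and its diagonal entries are among the $f_\chi/t_\chi$. Lemma~\ref{lem:local} applies to $\nu$, and $\|\mu(x)\|\le K\|\nu(x)\|$ finishes the proof.
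\end{proof}

\subsection{General Tensors}

For $B\subseteq[d]$, a \emph{$B$-fiber} of a tensor $F$ is a function on $\Omega_B$ obtained by fixing the coordinates outside $B$. The \emph{contraction} of $F$ with $z:\Omega_B\to\R$ is $\langle z,F\rangle=\sum_{x\in\Omega_B}z(x)F(\cdot,x)$. Contraction preserves membership in $\cF_r$, and it does not increase the $\ell_1$-norm when $|z|\le1$.

Recall Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Its first consequence is standard.

\begin{lemma}\label{lem:few}
Let $T\in\cF_r$ and $E\subseteq[d]$. There is a product distribution $P$ on $\Omega_E$ such that $|T(y,x)|\le r^{|E|}\,P(y)\,\|T(\cdot,x)\|_1$ for all $y\in\Omega_E$ and $x\in\Omega_{[d]\setminus E}$.
\end{lemma}

\begin{proof}
Assume $T\ne0$. The $\{l\}$-fibers of $T$ span a subspace of $\ell_1(\Omega_l)$ of dimension $s\le r$. Take an Auerbach basis $f_1,\ldots,f_s$ and set $p_l=\frac1s\sum_j|f_j|$. Every $\{l\}$-fiber $f$ satisfies $|f|\le r\|f\|_1\,p_l$. Apply this to each $l\in E$ in turn.
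\end{proof}

The next lemma is a quantitative form of \cite[Lemma~4.4]{DK}. Put
\[
\epsilon=\frac1{2r^2(r+1)^2},\qquad \kappa=\frac{\epsilon^r}{r}.
\]

\begin{lemma}\label{lem:contract}
Let $V$ be a space of tensors with $\dim V\le r$, and let $B_0,\ldots,B_r$ be disjoint nonempty sets of modes. Suppose that, for each $j$, the $B_j$-fibers of all tensors in $V$ lie in a space $L_j$ of dimension at most $r$. Then there are $j$ and $z:\Omega_{B_j}\to[-1,1]$ such that $\|\langle z,F\rangle\|_1\ge\kappa\|F\|_1$ for all $F\in V$.
\end{lemma}

\begin{proof}
Assume $V\neq0$ and let $N=(r+1)^2$. For each $j$, take an Auerbach basis $(f_i)$ of $L_j$ for the $\ell_1$-norm. By the Hahn--Banach theorem, its coordinate functionals are given by functions $g_i:\Omega_{B_j}\to[-1,1]$. Let $z_j=\frac1{rN}\sum_i\xi_ig_i$, where the $\xi_i$ are uniform in $[N]$, independently for all $i$ and $j$.

Suppose that $F\ne0$ is a fixed tensor whose $B_j$-fibers lie in $L_j$. Then $F=\sum_if_i\otimes\langle g_i,F\rangle$, so $\|\langle g_i,F\rangle\|_1\ge\|F\|_1/r$ for some $i$. Changing this $\xi_i$ alone moves $\langle z_j,F\rangle$ by at least $2\epsilon\|F\|_1$. Hence
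\begin{equation}\label{eq:anti}
\Pr\big[\,\|\langle z_j,F\rangle\|_1<\epsilon\|F\|_1\big]\le1/N .
\end{equation}

Choose a unit vector $F_j\in V$ minimizing $\|\langle z_j,F_j\rangle\|_1$, as a function of $z_j$ alone, and put $Z_j=\bigotimes_{k\ne j}z_k$. Condition on $z_j$ and contract $F_j$ with the other $z_k$ one at a time. Since $r(r+1)<N$, inequality~(\ref{eq:anti}) shows that with positive probability $\|\langle Z_j,F_j\rangle\|_1\ge\epsilon^r$ for all $j$. Fix such an outcome.

The tensors $F_0,\ldots,F_r$ are linearly dependent, so $F_j=\sum_{k\ne j}c_kF_k$ for some $j$ and some $|c_k|\le1$. Therefore
\[
\epsilon^r\le\sum_{k\ne j}\|\langle Z_j,F_k\rangle\|_1\le\sum_{k\ne j}\|\langle z_k,F_k\rangle\|_1 .
\]
One term on the right is at least $\kappa$. By the minimality of $F_k$, the corresponding $z_k$ has the required property.
\end{proof}

We now show that, outside a bounded set of modes, a tensor in $\cF_r$ is governed by a commutative algebra. The commuting matrices arise as in Strassen's equations~\cite{Strassen}.

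\begin{lemma}\label{lem:algebra}
Let $T\in\cF_r$ be nonzero. There are a set $E\subseteq[d]$ with $|E|\le3r$, a commutative unital real algebra $R$ with $\dim R\le r$, an injective linear map $\phi:R\to\R^{\Omega_E}$, and maps $u_l:\Omega_l\to R$ for $l\notin E$, such that $1\in\operatorname{span}u_l(\Omega_l)$ for each $l\notin E$ and
\[
T(\cdot,x)=\phi\Big(\prod_{l\notin E}u_l(x_l)\Big)\qquad\text{for all }x\in\Omega_{[d]\setminus E}.
\]
\end{lemma}

\begin{proof}
Let $\rho\le r$ be the largest rank of a flattening of $T$, attained at $A$. If $|A|>r$, apply Lemma~\ref{lem:contract} to the span of the $A$-fibers and to $r+1$ single modes in $A$. It gives a contraction of one mode that preserves the rank of this flattening. Repeat this on both sides of the flattening. We obtain disjoint sets $A_1,A_2$ of size at most $r$ and vectors $z_l$ for $l\notin E_0:=A_1\cup A_2$, such that contracting $T$ with all $z_l$ leaves an $\Omega_{A_1}\times\Omega_{A_2}$ matrix $G$ of rank $\rho$. Let $H=G_{XY}$ be an invertible $\rho\times\rho$ submatrix.

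For $B\subseteq[d]\setminus E_0$ and $x\in\Omega_B$, let $G(x)$ be the matrix obtained from $T$ by fixing $x$ and contracting with $z_l$ for all $l\notin E_0\cup B$. Let $B,B'$ be disjoint, possibly empty, and contract $T$ with the $z_l$ for $l\notin E_0\cup B\cup B'$. The flattening of the result at $A_1\cup B$ has rank at most $\rho$. Adjoining the rows and columns obtained by contracting $B$ and $B'$ with the $z_l$ does not change this rank, and the enlarged matrix contains $H$. So the Schur complement of $H$ vanishes:
\begin{equation}\label{eq:schur}
G(x,x')=G(x)_{\bullet Y}\,H^{-1}\,G(x')_{X\bullet}\qquad(x\in\Omega_B,\ x'\in\Omega_{B'}).
\end{equation}
Put $u(x)=H^{-1}G(x)_{XY}$, and write $u_l$ for this map when $B=\{l\}$. Restricting~(\ref{eq:schur}) to $X\times Y$ gives $u(x,x')=u(x)u(x')$. Exchanging $B$ and $B'$ shows that these two factors commute. Also $\sum_yz_l(y)u_l(y)=I$. The cases $B=\varnothing$ and $B'=\varnothing$ of~(\ref{eq:schur}) give
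\[
G(x)=\Phi(u(x)),\qquad\text{where }\ \Phi(a)=G_{\bullet Y}\,a\,H^{-1}G_{X\bullet}.
\]
The map $\Phi$ is injective because $\Phi(a)_{XY}=Ha$.

Let $W_B$ be the span of the $u(x)$ with $x\in\Omega_B$. These spaces contain $I$ and increase with $B$. The dimension of $W_{[d]\setminus E_0}$ is the rank of the flattening at $E_0$, so it is at most $r$. Adding modes one at a time while the dimension grows, we find $B$ with $|B|<r$ and $W_{B\cup\{l\}}=W_B$ for all $l\notin E:=E_0\cup B$.

Let $R$ be the unital algebra generated by the values of the $u_l$ with $l\notin E$. Then $W_BR\subseteq W_B$, so $R\subseteq W_B$ and $\dim R\le r$. Every element of $W_B$ commutes with the generators of $R$, so $R$ is commutative. Finally, define $\phi(a)(\cdot,y)=\Phi(u(y)a)$ for $y\in\Omega_B$. This map is injective since $I\in W_B$.
\end{proof}

It remains to choose a norm on $R$ in which Proposition~\ref{prop:comm} applies.

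\begin{theorem}\label{thm:upper}
We have $C(r)\le\exp(r^{O(1)})$.
\end{theorem}

\begin{proof}
Let $T\in\cF_r$ be nonzero, and take $E,R,\phi,u_l$ from Lemma~\ref{lem:algebra}. Write $E^c=[d]\setminus E$ and $u_B(x)=\prod_{l\in B}u_l(x_l)$. For $a\in R$ define
\[
T_a(\cdot,x)=\phi\big(a\,u_{E^c}(x)\big),\qquad |a|=\|T_a\|_1 .
\]
Since $\phi$ is injective and $1$ is a linear combination of the $u_{E^c}(x)$, this is a norm on $R$. It satisfies $|1|=\|T\|_1$.

\smallskip
\noindent{\bf Splitting the modes.}
Call $B\subseteq E^c$ \emph{removable} if some $z_B:\Omega_B\to[-1,1]$ satisfies $\|\langle z_B,T_a\rangle\|_1\ge\kappa|a|$ for all $a\in R$. The empty set is removable. Every $B$-fiber of every $T_a$ has the form $\lambda\circ u_B$ with $\lambda\in R^*$. By Lemma~\ref{lem:contract}, there cannot be $r+1$ disjoint nonremovable sets.

Take a maximal family of disjoint inclusion-minimal nonremovable sets. It has at most $r$ members, and each member becomes removable when one mode is deleted from it. The rest of $E^c$ is removable by maximality. We obtain at most $r+1$ disjoint removable sets whose union $D$ misses at most $4r$ modes of $[d]$. If $D$ is empty, Lemma~\ref{lem:few} finishes the proof, so assume that it is not.

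\smallskip
\noindent{\bf A product of bounded norm.}
Let $B$ be one of these removable sets. Put
\[
w_B=\sum_{x\in\Omega_B}z_B(x)u_B(x),\qquad
N_B(a)=\sum_{x'\in\Omega_{E^c\setminus B}}\big\|\phi\big(a\,u_{E^c\setminus B}(x')\big)\big\|_1 .
\]
Removability says that $\kappa|a|\le N_B(aw_B)$ for all $a$. So $w_B$ is not a zero divisor, and hence it is invertible. It follows that
\[
\kappa\sum_{x\in\Omega_B}\big|a\,w_B^{-1}u_B(x)\big|\le\sum_{x\in\Omega_B}N_B\big(a\,u_B(x)\big)=|a| .
\]
Let $w=\prod_Bw_B$, $z=\bigotimes_Bz_B$ and $\mu=w^{-1}u_D$. After $w^{-1}$ is absorbed into one factor, $\mu$ is a product on $\Omega_D$, and $\sum_xz(x)\mu(x)=1$. Applying the last inequality to each $B$ in turn gives
\[
\sum_{x\in\Omega_D}|a\,\mu(x)|\le\kappa^{-(r+1)}|a|\qquad\text{for all }a\in R .
\]
Identify each $a\in R$ with the matrix of multiplication by $a$ in an Auerbach basis $(b_j)$ of $(R,|\cdot|)$. Then $\|a\|\le r\sum_j|ab_j|$ and $|a|\le r\|a\|\,|1|$. In particular, $\|\mu\|_1\le K:=r^2\kappa^{-(r+1)}$. By Proposition~\ref{prop:comm}, there is a mixture $Q'$ of $r$ product distributions on $\Omega_D$ with $\|\mu(x)\|\le\exp(r^{O(1)})\,Q'(x)$.

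\smallskip
\noindent{\bf Back to $T$.}
Since $\mu(x)w=u_D(x)$, we have $T(\cdot,x)=\langle z,T_{\mu(x)}\rangle$ for $x\in\Omega_D$. Therefore
\[
\|T(\cdot,x)\|_1\le|\mu(x)|\le r\,\|\mu(x)\|\,\|T\|_1 .
\]
Lemma~\ref{lem:few}, applied to the at most $4r$ modes outside $D$, now gives
\[
|T(y,x)|\le r^{4r+1}\exp(r^{O(1)})\,\|T\|_1\,P(y)\,Q'(x),
\]
and $P\otimes Q'\in\cM_r$.
\end{proof}

One mixture can serve for all signed combinations of $r$ given products, however much cancellation occurs in them.

\begin{corollary}
If $V$ is spanned by $r$ real tensors of rank one, then there is $Q\in\cM_r$ such that $|F|\le r\,C(r)\|F\|_1\,Q$ for all $F\in V$.
\end{corollary}

\begin{proof}
Take an Auerbach basis $(F_j)$ of $V$. The tensor $(j,x)\mapsto F_j(x)$ of order $d+1$ has rank and $\ell_1$-norm at most $r$. Apply~(\ref{eq:main}) to it, sum over $j$, and use $|F|\le\|F\|_1\sum_j|F_j|$.
\end{proof}

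\begin{remark}
Tail bounds for independent variables also pass to every $T\in\cF_r\cap\Delta$. Suppose that $f:\Omega\to\R$ changes by at most one when one coordinate changes, and let $m_1,\ldots,m_r$ be its means under the components of $Q$. The bounded differences inequality~\cite{McD}, applied to each component, shows that the event $\min_k|f-m_k|\ge t$ has $T$-probability at most $2C(r)e^{-2t^2/d}$ for all $t>0$.
\end{remark}

\section{Completability: Inequalities in Rank $r$}\label{sec:comp}

Let $a\ge0$ be a partial tensor with pattern $S$. Let $\varphi(a)$ be the least value of $\|U\|_1$ over nonnegative tensors $U$ of rank at most one with $U\ge a$ on $S$. Define
\[
\varphi_r(a)=\min_{S=S_1\sqcup\cdots\sqcup S_r}\ \sum_{k=1}^r\varphi(a|_{S_k}),
\]
where parts may be empty. Both functions are monotone and positively homogeneous. Adding a small constant to the factors of $U$ shows that strictly positive $U$ give the same infimum, and that $\varphi(a+t)\to\varphi(a)$ as $t\downarrow0$.

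For a probability vector $w$ on $S$, let $w^l$ be its marginal on $\Omega_l$, and let $H$ denote entropy. The following formula is an instance of the duality of geometric programming.

\begin{proposition}\label{prop:dual}
If $a\ne0$, then
\[
\log\varphi(a)=\max_w\Big(\sum_ew_e\log a_e+\sum_{l=1}^dH(w^l)\Big),
\]
where $w$ ranges over the probability vectors on the support of $a$.
\end{proposition}

\begin{proof}
With $p_1,\ldots,p_d$ ranging over positive probability vectors, we have
\[
\log\varphi(a)=\inf_p\max_w\sum_ew_e\Big(\log a_e-\sum_l\log p_l(e_l)\Big).
\]
The expression is convex in $p$ and linear in $w$, so the minimax theorem lets us exchange the infimum and the maximum. By Gibbs' inequality, the infimum of $-\sum_yw^l(y)\log p_l(y)$ is $H(w^l)$.
\end{proof}

\subsection{Separated Patterns}

\begin{definition}
A \emph{slice} of $\Omega$ is a set $\{x:x_l=y\}$. A pattern $S$ is \emph{separated} if $|S|\le\sum_l(n_l-1)$ and every $e\in S$ lies in a slice that contains no other element of $S$.
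\end{definition}

The first condition says that there are no more specified entries than parameters of the independence model.

\begin{theorem}\label{thm:sep}
Let $a\ge0$ be a partial tensor with a separated pattern $S$.
\begin{enumerate}
\item It has a completion in $\cM_r$ if and only if $\varphi_r(a)\le1$.
\item If it has a completion in $\cF_r\cap\Delta$, then $a/C(r)$ has a completion in $\cM_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $e\in S$, choose a slice that meets $S$ only in $e$. This slice contributes the term $-w_e\log w_e$ to $\sum_lH(w^l)$. Hence $\Gamma(w)=\sum_lH(w^l)-H(w)$ is a sum of concave functions, one for each remaining slice. For $a>0$, Proposition~\ref{prop:dual} reads
\[
\log\varphi(a)=\max_w\Big(\Gamma(w)-\sum_ew_e\log\frac{w_e}{a_e}\Big).
\]
The expression in parentheses is jointly concave in $(w,a)$, so $\log\varphi$ is concave. A positive, log-concave function that is homogeneous of degree one is concave. By passing to the limit from $a+t$, we see that $\varphi$ is concave on the whole nonnegative orthant.

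If $a$ has a completion in $\cM_r$, then $a=a^1+\cdots+a^r$ with $a^k\ge0$ and $\sum_k\varphi(a^k)\le1$. The decompositions of $a$ into $r$ nonnegative summands form a product of simplices. The concave function $\sum_k\varphi(a^k)$ attains its minimum at a vertex, and vertices come from partitions of $S$. Thus $\varphi_r(a)\le1$.

For the converse, $\cM_r$ is compact, so we may assume $a>0$ and $\varphi_r(a)<1$. Then there is a sum $U$ of $r$ positive rank-one tensors with $U\ge a$ on $S$ and $\|U\|_1<1$. Scaling down the chosen slices, we arrange that $U=a$ on $S$. The functions $h(x)=\sum_lh_l(x_l)$ form a space of dimension $1+\sum_l(n_l-1)>|S|$. So one of them vanishes on $S$ and is positive somewhere. For every $t\ge0$, the entrywise product $e^{th}U$ is a sum of $r$ positive rank-one tensors and agrees with $a$ on $S$. Its mass tends to infinity with $t$, so it equals one for some $t$. This proves the first part.

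For the second part, (\ref{eq:main}) gives $Q\in\cM_r$ with $a/C(r)\le Q$ on $S$. Then $\varphi_r(a/C(r))\le\varphi_r(Q|_S)\le1$, and the first part applies.
\end{proof}

Let $\cB_r\subseteq\R_{\ge0}^n$ be the set of vectors whose coordinates can be split into $r$ groups, each with sum at most one.

\begin{corollary}\label{cor:diag}
Let $n,d\ge2$. A diagonal $a_1,\ldots,a_n\ge0$ in $[n]^d$ has a completion in $\cM_r$ if and only if
\[
\min_{[n]=B_1\sqcup\cdots\sqcup B_r}\ \sum_{k=1}^r\Big(\sum_{i\in B_k}a_i^{1/d}\Big)^d\le1 .
\]
If it has a completion in $\cF_r\cap\Delta$, then this minimum is at most $C(r)$. Consequently, fix any of the four sets in~(\ref{eq:chain}), and let $X$ consist of the vectors $(a_1^{1/d},\ldots,a_n^{1/d})$ for which $a$ has a completion in that set. Then
\[
r^{-1/d}\,\cB_r\ \subseteq\ X\ \subseteq\ C(r)^{1/d}\,\cB_r .
\]
\end{corollary}

\begin{proof}
The diagonal is separated. All marginals of $w$ equal $w$, so Proposition~\ref{prop:dual} gives $\varphi(a)=(\sum_ia_i^{1/d})^d$. Now apply Theorem~\ref{thm:sep}.
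\end{proof}

For fixed $r$, both scaling factors tend to one as $d\to\infty$, uniformly in $n$. For $r=1$ both equal one, and we recover \cite[Theorem~4.1]{KR}.

\begin{example}
Let $\Omega=\{0,1\}^d$, and let $S$ consist of the $d$ unit vectors. This pattern is separated, and
\[
\varphi(a)=\inf_{s>0}\ s\prod_{l=1}^d(1+a_l/s).
\]
For $d=3$ it is, after relabeling, case 3(c) of \cite[Example~4.2]{KR}. Theorem~\ref{thm:sep} describes its completable set in $\cM_r$ for all $d$ and $r$. For this pattern, the concavity of $\varphi$ is essentially a theorem of Post~\cite{Post} on the collision channel.
\end{example}

\subsection{General Patterns}

An arbitrary pattern may impose equations as well as inequalities, and domination does not detect equations. We therefore read the specified entries as lower bounds. This is also the natural reading when some observations in each cell may go unrecorded.

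\begin{theorem}\label{thm:general}
Let $a\ge0$ be a partial tensor with any pattern $S$. For $M>0$, consider the following condition: $S$ can be split into $r$ parts such that
\begin{equation}\label{eq:entropy}
\prod_{e:\,w_e>0}a_e^{w_e}\le M\exp\Big(-\sum_{l=1}^dH(w^l)\Big)
\end{equation}
for every probability vector $w$ supported on a single part.
\begin{enumerate}
\item If some $T\in\cF_r\cap\Delta$ satisfies $T\ge a$ on $S$, then the condition holds with $M=r\,C(r)$. In particular, it holds whenever $a$ has a completion of rank at most $r$ in $\Delta$.
\item If the condition holds with $M=1/r$, then some $Q\in\cM_r$ satisfies $Q\ge a$ on $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:dual}, the inequalities~(\ref{eq:entropy}) say that $\varphi(a|_{S_k})\le M$ for every part $S_k$. For the first statement, write the mixture in~(\ref{eq:main}) as a sum $U_1+\cdots+U_r$ of nonnegative tensors of rank at most one. Assign $e$ to a part $S_k$ for which $U_k(e)$ is largest. Then $a\le r\,C(r)U_k$ on $S_k$. For the second statement, add the $r$ tensors that attain the values $\varphi(a|_{S_k})$. Their sum has mass at most one, and if it is nonzero we scale it up to mass one. If it is zero, then $a=0$ and any $Q$ will do.
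\end{proof}

\section{Domination: Lower Bounds}\label{sec:lower}

\subsection{Probability Tensors}

\begin{example}[All $r$ components are needed]
Let $r\ge2$, and let $T\in\cM_r$ be uniform on the diagonal of $[r]^d$. If $T\le MQ$ with $Q\in\cM_{r-1}$, then Corollary~\ref{cor:diag} gives $M\ge2^d/r$.
\end{example}

\begin{example}[Single modes are not enough]\label{ex:tucker}
Let $d$ be a multiple of three. Assign each of the partitions $12|3$, $13|2$, $23|1$ of $[3]$ to $d/3$ of the modes, and let $B_l(i)$ be the block containing $i$ in mode $l$. Consider
\[
T=\sum_{i=1}^3\ \bigotimes_{l=1}^d\mathbf 1_{B_l(i)} .
\]
Every flattening of $T$ with $|A|=1$ has rank at most two. The diagonal entries equal one, and $\|T\|_1=3\cdot2^{2d/3}$. By Corollary~\ref{cor:diag}, an inequality $T\le M\|T\|_1Q$ with $Q\in\cM_2$ forces $M\ge2^{d/3}/3$.
\end{example}

\begin{example}[The constant is at least $r$]\label{ex:code}
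Let $T$ be uniform on $Z=\{x\in(\mathbb Z/r)^d:\sum_lx_l=0\}$, so that $T\in\cF_r\cap\Delta$. Suppose that for a fixed $M$ and all $d$ we have $T\le M\sum_{k=1}^r\alpha_kP_k$, with a mixture on the right.

Let $P$ be a product distribution. If $|\E_Pe^{2\pi\mathrm ij\sum_lx_l/r}|<1/d$ for all $j\ne0$ in $\mathbb Z/r$, then $P(Z)\le1/r+1/d$. Otherwise all but at most $\log_2d$ factors of $P$ have a nontrivial Fourier coefficient of modulus at least $1/2$. These factors are at $\ell_1$-distance at least $1/2$ from uniform, so
\[
\sum_x\min\big(T(x),MP(x)\big)\le\sqrt{rM}\sum_x\sqrt{r^{-d}P(x)}=o(1).
\]
Summing $T\le\sum_k\min(T,M\alpha_kP_k)$ over $x$ gives $1\le M/r+o(1)$. Hence $M\ge r$.
\end{example}

\subsection{Real Tensors}

For tensors with signs, the constant cannot be polynomial in $r$. We construct a tensor that depends on $r-1$ independent linear statistics, so that the $r$ components of a dominating mixture are forced to define a simplex.

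\begin{theorem}\label{thm:lower}
There is $c>0$ such that $C(r)\ge\exp(c\,r^{1/3})$ for all large $r$.
\end{theorem}

\begin{proof}
Let $D=\lfloor((r-2)/1024)^{1/3}\rfloor$, $m=(32D)^2$ and $q=r-2-mD\ge0$. We use $n=r-1$ real variables $z_0$, $y_1,\ldots,y_q$ and $z_{ij}$ for $i\in[m]$, $j\in[D]$, and we write $z$ for the vector of all of them. Let $h_{ik}$ be the coefficient of $t^k$ in $\exp(\sum_{j=1}^Dz_{ij}t^j)$, and set
\[
p(z)=z_0+\sum_{i=1}^qy_i^2+\sum_{i=1}^mh_{i,D+1}.
\]
We have $\partial h_{ik}/\partial z_{ij}=h_{i,k-j}$. So the first partial derivatives of $p$ are $1$, the $2y_i$, and the $h_{ik}$ with $k\in[D]$. They are linearly independent, since $h_{ik}$ has linear part $z_{ik}$. The derivatives of all orders, including $p$ itself, span a space of dimension $r$.

\smallskip
\noindent{\bf The tensor.}
Let $d=nN$ and $\Omega=\{\pm1\}^d$, and split the modes into $n$ groups of size $N$. For $x\in\R^d$, let $Z(x)\in\R^n$ be the vector of group sums divided by $\sqrt N$. Put $T(x)=2^{-d}p(Z(x))$. The translates of $p$ lie in the span of its derivatives, so $T\in\cF_r$.

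Cauchy's estimate gives $|h_{i,D+1}|\le2^{D+1}\exp(\sum_j2^{-j}|z_{ij}|)$. For uniform $x$, each coordinate $\zeta$ of $Z(x)$ satisfies $\E\zeta^2=1$ and $\E e^{|\zeta|}\le2\sqrt e<4$. By convexity of the exponential, $\|T\|_1\le r2^{D+3}$. Let $K=r2^{D+3}C(r)$. Then~(\ref{eq:main}) gives $\beta_1,\ldots,\beta_r\in[-1,1]^d$ with
\begin{equation}\label{eq:beta}
|p(Z(x))|\le K\max_k\prod_l(1+\beta_{kl}x_l)\le K\max_k\exp\big(\langle\beta_k,x\rangle-\|\beta_k\|_2^2/4\big).
\end{equation}
Here we used $1+s\le e^{s-s^2/4}$ for $|s|\le1$.

\smallskip
\noindent{\bf A polyhedron on which $p$ is bounded.}
Fix $z\in Z(\Omega)$, and let $x$ be uniform in $\Omega$ subject to $Z(x)=z$. Put $\theta_k=Z(\beta_k)$, so that $\|\theta_k\|_2\le\|\beta_k\|_2$. Let $\beta_k'$ be obtained from $\beta_k$ by subtracting its mean on each group. Then
\[
\langle\beta_k,x\rangle-\langle\theta_k,z\rangle=2\sum_{l:\,x_l=1}\beta'_{kl}.
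\]
In each group, the set of $l$ with $x_l=1$ is a uniform subset of fixed size. Let $t=1/32$. Maclaurin's inequality for elementary symmetric means, together with $e^s\le1+s+s^2$ for $|s|\le1$, yields
\[
\E\exp\big(t\langle\beta_k,x\rangle-t\langle\theta_k,z\rangle\big)\le\exp\big(4t^2\|\beta_k\|_2^2\big)=\exp\big(t\|\beta_k\|_2^2/8\big).
\]
Raise~(\ref{eq:beta}) to the power $t$, bound the maximum by a sum, and take expectations. This gives
\[
|p(z)|\le r^{32}K\max_k\exp\big(\langle\theta_k,z\rangle-\|\theta_k\|_2^2/8\big).
\]
Write $\theta_k=\|\theta_k\|_2\,v_k$ with unit vectors $v_k$. If $\langle v_k,z\rangle\le1$, then the $k$-th exponent is at most $2$. Let $N\to\infty$ along a subsequence on which the $v_k$ converge. Every point of $\R^n$ is a limit of points of $Z(\Omega)$, so for the limit vectors we get
\[
|p|\le K':=e^2r^{32}K\quad\text{on}\quad\Pi=\{z\in\R^n:\langle v_k,z\rangle\le1\text{ for }k=1,\ldots,r\}.
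\]

\smallskip
\noindent{\bf The polyhedron is a long simplex.}
The set $\Pi$ contains the unit ball. If it had a recession direction $v\ne0$, then $p$ would be bounded, and hence constant, on every ray in direction $v$ starting in this ball. Then $\partial_vp=0$, contrary to the independence of the first derivatives. So $\Pi$ is bounded, and since $r=n+1$ it is a simplex.

Let $w_k$ be the vertex opposite the $k$-th facet, and let $(\alpha_k)$ be the barycentric coordinates of the origin. Then $z=\sum_k\alpha_k(1-\langle v_k,z\rangle)w_k$ for all $z$, so $I=-\sum_k\alpha_kw_kv_k^T$. Let $\pi$ be the orthogonal projection onto the $m$ coordinates $z_{i1}$. Multiplying by $\pi$ and taking traces gives $m\le\max_k\|\pi w_k\|_2$. Hence some vertex $w$ has a coordinate with $|w_{i1}|\ge\sqrt m=32D$.

For $0\le\tau\le1/2$, the ball of radius $1/2$ about $\tau w$ lies in $\Pi$. Bernstein's inequality for the polynomial $p$ of degree $D+1$, in the direction $z_{i1}$, gives
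\[
|h_{iD}(\tau w)|\le2(D+1)K' .
\]
As a polynomial in $\tau$, the function $h_{iD}(\tau w)$ has degree $D$ and leading coefficient $w_{i1}^D/D!$, whose modulus is at least $32^D$. By Chebyshev's theorem, a monic polynomial of degree $D$ has maximum modulus at least $2\cdot8^{-D}$ on $[0,1/2]$. Therefore $(D+1)K'\ge4^D$, that is,
\[
C(r)\ge\frac{2^D}{8e^2(D+1)\,r^{33}} .
\]
Since $D=\Theta(r^{1/3})$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\begin{remark}
Two questions remain open. The tensor in Theorem~\ref{thm:lower} has entries of both signs. For probability tensors our only lower bound is that of Example~\ref{ex:code}, and the best constant may be polynomial in $r$. For $d\ge3$, we also do not know whether the factor $C(r)$ in Corollary~\ref{cor:diag} can be replaced by one.
\end{remark}

\end{document}
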